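# The Expected Total Cost of Exploration Grows as a Compositional Root of the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The total cost of exploration (TCE) of Pazis and Parr charges a learner, at every step, for the part of its value loss that exceeds a tolerance $\epsilon$. We determine how expected TCE grows as $\epsilon\to0$ for a learner that is given neither $\epsilon$ nor a failure probability. On MDPs with $S$ states the optimal growth is, up to an arbitrarily slowly growing factor, a function of $1/\epsilon$ whose $S$-fold composition is the logarithm. With two states this is a half-logarithm, which exceeds every power of $\ln(1/\epsilon)$ and is smaller than every power of $1/\epsilon$. Our algorithm needs no diameter assumption, and it replaces $S$ by a depth parameter of the MDP it faces. We also prove that logarithmic regret is incompatible with finite expected TCE at every tolerance.

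## 1 Introduction and Motivation

A PAC exploration algorithm is handed a tolerance $\epsilon$ and a failure probability $\delta$. Pazis and Parr (2016) proposed to judge it by its total cost of exploration, the lifetime sum of all value losses in excess of $\epsilon$. They interpret this quantity as the wear on a physical system, and they state a high probability bound that is linear in $1/\epsilon$.

Both inputs sit uneasily with that interpretation. The average wear over a fleet of machines includes the runs on which the guarantee fails, and on those runs the cost may be infinite. The tolerance may also change after the machines are deployed. We therefore ask: *for a single learner in a fixed, unknown MDP, how slowly can expected TCE grow as $\epsilon$ tends to zero?*

Classical regret theory suggests an answer. A learner needs on the order of $\ln t$ samples of each suboptimal action by time $t$. If it spreads them out by randomizing, it loses about $1/t$ at step $t$, and its TCE is about $\ln(1/\epsilon)$.

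This is essentially correct for bandits, but it fails with two states. If a sample can be obtained only by taking $d$ suboptimal actions, the cost is governed by a solution $\ell_d$ of
$$\underbrace{\ell_d\circ\cdots\circ\ell_d}_{d\text{ times}}=\ln .$$
We prove a lower bound of this order. We also give one algorithm that attains it for all $d$, up to an arbitrarily slowly growing factor.

The lower bound exposes a conflict between two standard goals. On a two-state MDP, every learner with logarithmic regret guarantees has infinite expected TCE, and infinite expected sample complexity, at all small tolerances.

## 2 Background

We consider one finite MDP $M$ with $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$, and possibly random rewards in $[0,1]$. The learner knows $S$, $A$ and $\gamma$. There are no resets or update delays. Write $H=1/(1-\gamma)$.

The *gap* of a state-action pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. A pair is *optimal* if its gap is zero. Let $\Delta$ be the smallest positive gap, and let $p$ be the smallest positive transition probability.

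A *learner* is a randomized, history dependent policy $\pi$. At step $t=1,2,\dots$ it executes the pair $u_t=(s_t,a_t)$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $n_t(u)$ count the executions of $u$ before step $t$. The value loss is
$$g_t=V^*(s_t)-\mathbb E\Big[\sum_{i\ge0}\gamma^ir_{t+i}\,\Big|\,\mathcal F_t\Big].$$

**Definition 2.1** (Pazis and Parr 2016). *The **total cost of exploration** at tolerance $\epsilon$ is $\mathrm{TCE}_\epsilon=\sum_{t\ge1}(g_t-\epsilon)_+$.*

The sample complexity (Kakade 2003) is the number of steps with $g_t>\epsilon$. It is at least $\mathrm{TCE}_\epsilon/H$.

**Definition 2.2.** *The **regret** $R_M(T)$ is the expected number of suboptimal pairs executed in the first $T$ steps. A learner is **consistent** if for every $M$ there is $\beta<1$ with $R_M(T)=O(T^\beta)$.*

Weighting each mistake by its gap changes the regret by at most a constant factor. Throughout, unspecified constants may depend on the MDP and on the learner's fixed parameters, but not on time or on $\epsilon$. We write $f^{\circ d}$ for the $d$-fold composition of $f$.

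## 3 The Expected Total Cost of Exploration

**Definition 3.1.** *The **cost curve** of a learner on $M$ is $\Psi_M(\epsilon)=\mathbb E[\mathrm{TCE}_\epsilon]$. Its **conjugate** is*
$$\phi_M(x)=1+\inf_{\epsilon>0}\{\Psi_M(\epsilon)+\epsilon x\},\qquad x\ge0 .$$

The conjugate is finite because $\Psi_M(H)=0$. It is nondecreasing, and $\phi_M(cx)\le c\,\phi_M(x)$ for $c\ge1$. It limits how many mistakes a learner can make in a given number of opportunities.

**Lemma 3.2.** *Let $q_t$ be the conditional probability, given $\mathcal F_t$, that $u_t$ is suboptimal.*

1. *$g_t\ge\Delta q_t$.*
2. *Suppose a set of states is visited $x$ times in expectation during the first $T$ steps. Then the expected number of suboptimal actions taken during those visits is at most $\phi_M(x)/\Delta$.*
3. *$\Psi_M(\epsilon)\le H^2\,\mathbb E\sum_t(q_t-\epsilon/H^2)_+$.*

In particular $R_M(T)\le\phi_M(T)/\Delta$. A learner whose cost curve is polynomial in $1/\epsilon$ on every MDP is therefore consistent.

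### A hard example

The *ladder* $M_d$ has states $1,\dots,d$ and starts in state 1. Put $\rho=(1-\gamma)\gamma^{d-1}/4$.

- The action *back* pays $\rho$ and moves to state 1. If $A>2$, the extra actions are copies of *back*.
- The action *on* pays 0 and moves from $i$ to $\min\{i+1,d\}$.

Here $V^*=\rho H$, and *on* has gap $\rho$ at every state.

The MDP $M_d'$ differs only at $(d,\textit{on})$. With probability $1/2$, that pair instead pays 1 and moves to state 1. Let $W$ be the value of always playing *on* in $M'_d$. Then $W(i)\ge W(1)\ge\gamma^{d-1}/2$, so $\rho+\gamma W(1)\le W(i)-\rho$. Thus *on* is optimal everywhere in $M_d'$, and *back* has gap at least $\rho$.

This example already shows that randomization is necessary. A deterministic learner follows a fixed trajectory in $M_d$. If it plays *on* infinitely often, then $\Psi_{M_d}(\epsilon)=\infty$ for $\epsilon<\rho$. Otherwise the same trajectory has positive probability in $M_d'$, and $\Psi_{M_d'}(\epsilon)=\infty$.

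## 4 Overview

Suppose that $\Psi_M(\epsilon)\approx F(1/\epsilon)$. By Lemma 3.2, a learner that visits a state $x$ times can take only about $F(x)$ suboptimal actions there. This applies to rarely visited states too, because TCE conditions on the history. Once an exploratory trip has begun, the fact that it was unlikely to begin excuses nothing.

On the ladder, $T$ visits to the first state therefore yield about $F(T)$ visits to the second, $F(F(T))$ visits to the third, and so on. The learner needs order $\ln T$ samples of the last pair to tell $M_d$ from $M'_d$. Hence $F^{\circ d}(T)\gtrsim\ln T$.

Our algorithm reverses this argument. An apparently suboptimal action that has been tried $n$ times is played with probability about $1/F^{-1}(n)$. Only its first $F(1/\epsilon)$ trials then contribute to TCE. The algorithm falls back on uniform exploration when samples run short. The main work is to show that it does so only finitely often in expectation.

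## 5 Definitions and Assumptions

**Definition 5.1.** *A **rate** is a nondecreasing, unbounded function $F:[1,\infty)\to[1,\infty)$ with $F(x)=o(x)$ and $F(xF(x))=O(F(x))$. Its inverse is $F^{\leftarrow}(n)=\min\{z\in\{1,2,\dots\}:F(z)>n\}$.*

Every rate satisfies $F(cx)=\Theta(F(x))$ for fixed $c>0$.

**Definition 5.2.** *Let $\lambda(x)=x$ on $[0,1]$, and let $\lambda(x)=1+\lambda(\ln x)$ for $x>1$. The **$d$-th root of the logarithm** is*
$$\ell_d(x)=\lambda^{-1}\big(\lambda(x)-1/d\big)\qquad(x\ge e),$$
*extended as a constant to $[1,e]$.*

**Lemma 5.3.** *The functions $\ell_1\le\ell_2\le\cdots$ are rates. For every $d\ge1$, every $a>0$ and all large $x$,*
$$\ell_d^{\circ d}(x)=\ln x,\qquad \ell_d(x)^a\le\ell_{d+1}(x)\le\exp\big((\ln x)^a\big).$$

Compositional roots are not unique, so we also state our results for general rates.

**Definition 5.4.** *A path is an alternating sequence of states and actions whose transitions have positive probability. The **distance** from a state to a state or pair is the least number of suboptimal pairs on a path from the former to the latter, counting the final pair if there is one. It is infinite if no path exists.*

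**Definition 5.5.** *A **closed class** $\mathcal C$ is a set of states that can all reach one another and can reach no other state. Its **depth** $D(\mathcal C)$ is the largest distance from one of its states to one of its pairs, or 1 if that distance is 0. The depth $D(M)$ is the largest depth of a closed class.*

We always have $D(M)\le S$, with equality for the ladder. Bandits have depth 1, as do MDPs in which every stationary policy is irreducible.

The remaining two definitions are used only in the lower bound.

**Definition 5.6.** *A state $s_\circ$ is a **home state** if every deterministic stationary optimal policy reaches it almost surely from every state.*

**Definition 5.7.** *A pair $u$ is **relevant** if there is an MDP $M'$ such that:*

1. *$M'$ differs from $M$ only in the law of the reward and next state at $u$.*
2. *The Kullback–Leibler divergence $\mathrm{KL}(M(u)\,\|\,M'(u))$ between these laws is finite.*
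3. *$V^*_{M'}\ge V^*_M$, with strict inequality at $s_\circ$.*

On the ladder, state 1 is a home state and $(d,\textit{on})$ is relevant. Section 8 gives a general sufficient condition for relevance.

## 6 Exploration Without a Tolerance

Algorithm 1 takes rates $F_1\le\cdots\le F_S$ satisfying
$$F_d^{\circ d}(x)/\ln x\to\infty\qquad(d=1,\dots,S).\tag{1}$$
It also uses a nondecreasing, positive, integer sample target $m(t)$ with
$$m(t)/\ln t\to\infty,\qquad m(2t)=O(m(t)),\qquad m(t)=o\big(F_d^{\circ d}(t)\big)\ \text{ for all }d.\tag{2}$$
The appendix shows that such a target exists. Put $\xi_t=(\ln(t+1)/m(t))^{1/4}$, which tends to zero.

**Algorithm 1** (step $t$):

1. Let $\hat{\mathcal S}_t$ consist of $s_t$ and the states reachable from it through transitions observed so far.
2. Let $\mu_t$ be the smallest count $n_t(s,a)$ with $s\in\hat{\mathcal S}_t$.
3. If $\mu_t<m(t)$, play a uniformly random action and end the step. Such a step is **forced**.
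4. Solve the empirical MDP on $\hat{\mathcal S}_t$. Call a pair *preferred* if its empirical gap is at most $\sqrt{\xi_t}$.
5. Let $d$ be the depth of this empirical MDP, with the preferred pairs treated as the optimal ones.
6. Play each non-preferred action $a$ with probability $1/\big(2A\,F_d^{\leftarrow}(n_t(s_t,a))\big)$. Divide the remaining probability equally among the preferred actions.

Every preferred action receives probability at least $1/(2A)$. This matters when there are ties, since a shortest path may use any of the optimal actions.

## 7 Analysis

All proofs are in the appendix. Call a step **sound** if it is not forced, $\hat{\mathcal S}_t$ is a closed class of $M$, and the preferred pairs are exactly the optimal pairs of that class. Let $\tau$ be the last step that is neither forced nor sound, or 0 if there is none. Let $\mu_t^*$ be the smallest count among the pairs truly reachable from $s_t$. It is nondecreasing in $t$, and $\mu_t^*\le\mu_t$.

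**Lemma 7.1.** *Under Algorithm 1, $\Pr(\tau>b)=O(b^{-3})$.*

**Lemma 7.2.** *Under Algorithm 1, $\Pr\big(\mu_t^*<m(2t)\big)=O(m(t)^{-3})$.*

**Lemma 7.3.** *Under Algorithm 1, the expected number of forced steps is finite.*

The cost of the algorithm has three sources:

1. Steps that use a misleading model, which Lemma 7.1 controls.
2. Forced steps, which Lemma 7.3 controls.
3. Deliberate exploration during sound steps. Only this source grows as $\epsilon\to0$.

**Theorem 7.4.** *For every finite MDP $M$ there is a constant $C_M$ such that Algorithm 1 satisfies, for all $0<\epsilon\le H$,*
$$\Psi_M(\epsilon)\le H^2SA\;F_{D(M)}(H^2/\epsilon)+C_M .$$

We now turn to arbitrary learners. In the next three statements, $M$ has a home state, and $u$ is a pair at finite distance $d\ge1$ from it.

**Lemma 7.5.** *Every learner satisfies $\mathbb E\,n_{T+1}(u)=O\big(\phi_M^{\circ(d-1)}(1+R_M(T))\big)$.*

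**Lemma 7.6.** *If $u$ is relevant, every consistent learner satisfies $\mathbb E\,n_{T+1}(u)=\Omega(\ln T)$.*

**Theorem 7.7.** *If $u$ is relevant, every consistent learner satisfies*
$$\phi_M^{\circ(d-1)}\big(1+R_M(T)\big)=\Omega(\ln T)\qquad\text{and}\qquad\phi_M^{\circ d}(T)=\Omega(\ln T).$$

Together, Theorems 7.4 and 7.7 give our main result.

**Theorem 7.8.**

1. *For every function $\omega(x)\to\infty$, there is one consistent learner with*
$$\Psi_M(\epsilon)=O\big(\omega(1/\epsilon)\,\ell_{D(M)}(1/\epsilon)\big)\quad\text{on every }M.$$
2. *If $M$ has a relevant pair at finite distance $d\ge1$ from a home state, then every consistent learner has*
$$\limsup_{\epsilon\to0}\ \Psi_M(\epsilon)/\ell_d(1/\epsilon)>0 .$$
3. *Let $F$ be a rate. A learner with $\Psi_M(\epsilon)=O(F(1/\epsilon))$ on every $S$-state MDP exists if $F^{\circ S}(x)/\ln x\to\infty$, and only if $F^{\circ S}(x)=\Omega(\ln x)$.*

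By Lemma 5.3, each additional state increases the optimal rate by more than any fixed power. Nevertheless the rate stays below $\exp((\ln(1/\epsilon))^a)$ for every $a>0$.

Theorem 7.7 also relates TCE to regret.

**Corollary 7.9.** *Let $M$ have a relevant pair at finite distance $d\ge2$ from a home state, and let the learner be consistent.*

1. *If $R_M(T)=O(\ln T)$, then $\Psi_M(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*
2. *If $\Psi_M(\epsilon)=O(\epsilon^{-a})$ for some $a>0$, then $R_M(T)=\Omega\big((\ln T)^{(1+1/a)^{d-1}}\big)$.*

For example, expected TCE of order $1/\epsilon$ forces regret of order at least $(\ln T)^{2^{d-1}}$.

## 8 Discussion

### Supplying the tolerance

The compositional roots are the price of serving all tolerances at once. They disappear if the learner is told $\epsilon$.

**Theorem 8.1.** *Let $k(\epsilon)$ be integer valued, with $k(\epsilon)/\ln(1/\epsilon)\to\infty$ as $\epsilon\to0$. There are learners $\pi_\epsilon$ such that, on every finite MDP, $\pi_\epsilon$ has $\mathbb E[\mathrm{TCE}_\epsilon]=O(k(\epsilon))$.*

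### High probability bounds

Replacing the expectation by a tail bound does not restore polylogarithmic growth, even if we allow polynomial dependence on $1/\delta$.

**Theorem 8.2.** *There is no learner with constants $C,c>0$ such that, on both $M_2$ and $M_2'$ and for all $\epsilon,\delta\in(0,1/2)$,*
$$\Pr\big(\mathrm{TCE}_\epsilon>C\delta^{-c}\ln^c(1/\epsilon)\big)\le\delta .$$

### When the bounds meet

Parts 1 and 2 of Theorem 7.8 match on any MDP that has a relevant pair at distance $D(M)$ from a home state. Relevance is a mild requirement.

Let $u=(s,a)$ be reachable from $s_\circ$, and let $\sigma$ be the number of steps taken to reach $s$. Then $u$ is relevant whenever
$$V^*(s_\circ)<H\max_\pi\mathbb E^\pi_{s_\circ}[\gamma^{\sigma}].$$
To see this, let $u$ pay 1 and stay at $s$ with probability $1-\zeta$, and let it behave as before otherwise. The divergence is at most $\ln(1/\zeta)$. No optimal value decreases, because $1+\gamma V^*(s)\ge Q^*(u)$. As $\zeta\to0$ the value of $s$ tends to $H$, so the value of $s_\circ$ increases for small $\zeta$.

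The displayed condition holds, for example, if all mean rewards are below 1 and $\gamma$ is close enough to 1.

## 9 Related Work

Pazis and Parr (2016) introduced TCE and studied its worst case for given $\epsilon$ and $\delta$. We use their definition but none of their bounds.

Uniform-PAC algorithms (Dann, Lattimore, and Brunskill 2017) give polynomial guarantees for every $\epsilon$ simultaneously, but they still take $\delta$ as an input. Fixing $\delta$ changes the problem substantially. In bandits it permits bounded regret with probability $1-\delta$ (Abbasi-Yadkori, Pál, and Szepesvári 2011).

Logarithmic regret is the benchmark for a fixed instance in bandits (Lai and Robbins 1985), irreducible MDPs (Burnetas and Katehakis 1997) and communicating MDPs (Boone and Maillard 2025). Yang, Yang, and Du (2021) prove logarithmic bounds for discounted MDPs. Lemma 7.6 is a change of measure argument in this tradition, in the form used by Garivier, Ménard, and Stoltz (2019). The new ingredient in our lower bound is the recursion of Lemma 7.5. Regret has no such recursion, because it charges a whole exploratory trip only a constant.

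The closest criterion to ours is lenient regret (Merlis and Mannor 2021), which forgives small gaps of the arm actually drawn. TCE forgives small conditional expected losses. Sufficiently rare randomization is therefore free under TCE, while lenient regret charges for it.

Exploration probabilities that decay with visit counts go back at least to Singh et al. (2000). In bandits, probabilities that decay exponentially in an arm's own count appear in the work of Honda and Takemura (2011) and in Maillard sampling (Bian and Jun 2022). Line 6 of Algorithm 1 replaces that exponential by a fractional iterate. Lattimore and Hutter (2011) showed that deterministic agents cannot be strongly asymptotically optimal in general, and the observation that ends Section 3 is of the same kind.

Fractional iteration through Abel's equation, as in Definition 5.2, is classical (Kneser 1950). Half-exponential functions also appear in circuit lower bounds (Miltersen, Vinodchandran, and Watanabe 1999). We know of no earlier exploration problem whose optimal rate is a fractional iterate.

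## 10 Future Work

Our results concern growth in $1/\epsilon$ for a fixed MDP. We do not bound the additive constant $C_M$ by a polynomial in the size of the problem, so Algorithm 1 is not shown to be efficient PAC-MDP. Replacing its forced steps by directed exploration is a natural next step.

Three gaps remain. We have not removed the slowly growing factor in Theorem 7.8. We have not determined the optimal rate for individual MDPs that lack a home state or whose deepest pairs are not relevant. Finally, we have not proved that the exponent in Corollary 7.9 is attainable.

## Appendix: Proofs

### Two elementary tools

**Lemma A.1.** *Let $X_t$ be finitely many adapted indicators, with conditional probabilities $p_t$ given the past. For $x,y,z>0$,*
$$\Pr\Big(\sum p_t\ge2z,\ \sum X_t\le z\Big)\le e^{-z/4},\qquad \Pr\Big(\sum p_t\le y,\ \sum X_t\ge x\Big)\le y/x .$$

*Proof.* The partial products of $e^{p_t/2}2^{-X_t}$ form a nonnegative supermartingale. On the first event its final value is at least $e^{(1-\ln2)z}\ge e^{z/4}$, so Markov's inequality gives the first bound. For the second, apply Markov's inequality to $\sum_tX_t\mathbf 1\{\sum_{i\le t}p_i\le y\}$, whose mean is at most $y$. ∎

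**Lemma A.2.** *Let $I_t$ be $\mathcal F_t$-measurable indicators and let $n$ be a positive integer. Suppose that whenever $I_t=1$, with conditional probability at least $q$ one of the steps $t,\dots,t+S-1$ executes a pair whose count is below $n$. Then for every $t_0$,*
$$\mathbb E\Big[\sum_{t\ge t_0}I_t\,\Big|\,\mathcal F_{t_0}\Big]\le S^2An/q .$$

*Proof.* There are at most $SAn$ such executions, and each lies in at most $S$ windows. So at most $S^2An$ windows contain one. The conditional expectation of the number of those windows is at least $q$ times the left side. ∎

### Proof of Lemma 3.2

Telescoping the Bellman equation gives
$$g_t=\sum_{i\ge0}\gamma^i\,\mathbb E[\Delta(u_{t+i})\mid\mathcal F_t].$$
Keeping only the first term proves part 1.

For a set of states $X$ and any $\epsilon>0$, part 1 gives
$$\Delta\sum_{t\le T}\mathbf 1\{s_t\in X\}\,q_t\le\mathrm{TCE}_\epsilon+\epsilon\sum_{t\le T}\mathbf 1\{s_t\in X\}.\tag{3}$$
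Taking expectations and then the infimum over $\epsilon$ proves part 2.

Since gaps are at most $H$,
$$(g_t-\epsilon)_+\le H\sum_{i\ge0}\gamma^i\,\mathbb E\big[(q_{t+i}-\epsilon/H^2)_+\mid\mathcal F_t\big].$$
Summing over $t$ and taking expectations proves part 3. ∎

### Proof of Lemma 5.3

The function $\lambda$ is increasing, unbounded and continuously differentiable, with $\lambda'(x)=\lambda'(\ln x)/x$ for $x\ge1$. Induction gives $x^{-2}\le\lambda'(x)\le x^{-1}$ for $x\ge1$.

The ordering of the $\ell_d$ is immediate from the definition. So are the identities $\ell_d^{\circ d}(x)=\ln x$ and $\ln\ell_d(x)=\ell_d(\ln x)$ for large $x$.

For fixed $a>0$,
$$\lambda(x^a)-\lambda(x)=\lambda(\ln\ln x+\ln a)-\lambda(\ln\ln x)\to0 .$$
Applying $\lambda$ to the three terms of the claimed inequality therefore gives
$$\lambda(x)-\tfrac1d+o(1),\qquad\lambda(x)-\tfrac1{d+1},\qquad\lambda(x)+o(1).$$
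This proves the inequality, and it shows that $\ell_d(x)=x^{o(1)}$.

Write $\ell=\ell_d$. For large $z$,
$$\ell'(z)=\lambda'(z)/\lambda'(\ell(z))\le\ell(z)^2/z\le z^{-1/2}.$$
With $y=\ln x$ it follows that
$$\ln\ell(x\ell(x))=\ell(y+\ell(y))\le\ell(y)+\ell(y)y^{-1/2}=\ln\ell(x)+o(1).$$
Hence $\ell$ is a rate. ∎

### Slow functions and the sample target

Call $w:[1,\infty)\to[1,\infty)$ *slow* if it is nondecreasing and unbounded, and $w(x^2)\le w(x)+1$. A slow function is $O(\ln\ln x)$.

Every function $\omega\to\infty$ eventually dominates a slow function. Choose $x_1\ge2$ and $x_{i+1}\ge x_i^2$ so that $\omega\ge i$ on $[x_i,\infty)$. Then set $w=i$ on $[x_i,x_{i+1})$, and $w=1$ below $x_1$.

By (1), we can choose a slow $w$ with $w(t)^2\le\min_dF_d^{\circ d}(t)/\ln t$ for large $t$. The target $m(t)=\lceil w(t)\ln(t+1)\rceil$ then satisfies (2).

### Proof of Lemma 7.1

Draw an independent sequence of outcomes for each pair in advance, and let the $n$-th execution of a pair use its $n$-th outcome. Call $t$ *accurate* if, for every pair and every $n\ge m(t)$, the first $n$ outcomes estimate the mean reward and each transition probability to within $\xi_t$.

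By Hoeffding's inequality and a sum over $n$, the probability that $t$ is inaccurate is
$$O\big(\xi_t^{-2}e^{-2m(t)\xi_t^2}\big)=O\big(e^{-\sqrt{m(t)\ln(t+1)}}\big)=O(t^{-4}).$$
It remains to show that every accurate, unforced step beyond some deterministic time is sound.

At such a step, every pair at a state of $\hat{\mathcal S}_t$ has at least $m(t)$ samples. Once $\xi_t<p$, all possible successors of these pairs have been observed. So $\hat{\mathcal S}_t$ is the set of states truly reachable from $s_t$.

This set contains a closed class. The pairs of that class have been executed, so the learner has entered the class and cannot have left it. Hence $\hat{\mathcal S}_t$ equals that class.

By contraction, the empirical action values on the class are within $H(1+SH)\xi_t$ of $Q^*$. For large $t$, optimal pairs therefore have empirical gap below $\sqrt{\xi_t}$, and suboptimal pairs have empirical gap above it. ∎

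### Proof of Lemma 7.2

We first show that every rate $F$ has a constant $C_F$ such that, for all large $x$,
$$y=F(x)/C_F\quad\text{satisfies}\quad4Ay\,F^{\leftarrow}(2y)\le x.\tag{4}$$
By Definition 5.1, there is $C$ with $F(2AzF(z))\le CF(z-1)$ for all integers $z\ge2$. Take $C_F=3C$ and $z=F^{\leftarrow}(2y)$, so that $F(z-1)\le2y<F(z)$. Then
$$F(4Ayz)\le F(2AzF(z))\le2Cy<F(x),$$
and (4) follows by monotonicity.

Let $b=m(2t)$ and $J=\{b+1,\dots,t-1\}$. For large $t$ we have $|J|\ge t/2$. By Lemma 7.1, it suffices to bound the probability that $\tau\le b$ and $\mu^*_t<b$.

Call a pair *free* if it is optimal or its state lies in no closed class. When $\tau\le b$, every step in $J$ is forced or sound, and steps outside closed classes are forced. At each step in $J$, therefore:

- Every free pair at the current state has probability at least $1/(2A)$.
- If the current state lies in a closed class $\mathcal C$, every pair there with count $n$ has probability at least $1/(2AF^{\leftarrow}(n))$, where $F=F_{D(\mathcal C)}$.

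Consider the following implications for a large deterministic $x$. All visits and executions are counted within $J$.

1. If a state is visited at least $x$ times, a given free pair there is executed at least $x/(4A)$ times.
2. If a state of $\mathcal C$ is visited at least $x$ times and $y=F(x)/C_F\ge b$, a given pair there is executed at least $y$ times.
3. If a pair is executed at least $x$ times, a given possible successor is visited at least $px/2-1$ times.

For each implication, the probability that it fails and $\tau\le b$ is at most $e^{-z/4}$, where $z$ is the promised count. For implications 1 and 3 this follows directly from Lemma A.1. The subtracted 1 accounts for the last transition of $J$.

For implication 2, suppose the pair is executed fewer than $y$ times in $J$. Its total count then stays at most $b+y\le2y$. By (4), its conditional probabilities sum to at least $x/(2AF^{\leftarrow}(2y))\ge2y$, and Lemma A.1 applies again.

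For each state $s$, fix a closed class $\mathcal C_s$ reachable from $s$. For each pair of $\mathcal C_s$, fix a path to it from $s$ containing at most $d=D(\mathcal C_s)$ pairs that are not free.

Start from $x=t/(2S)$ and apply the implications along each of these paths. A free pair changes the promised count by a constant factor. Any other pair applies $F_d$ and a constant factor. Since $F_d(cx)=\Theta(F_d(x))$ and $F_d(x)=o(x)$, every promised count is $\Omega(F_d^{\circ d}(t))$. By (2), all of them exceed $b$ for large $t$.

The number of implications used does not depend on $t$. So the probability that $\tau\le b$ and any of them fails is $O(e^{-b/4})$.

Some state $s$ is visited at least $t/(2S)$ times in $J$. If all the implications hold, every pair of $\mathcal C_s$ is executed at least $b$ times. The learner is then in $\mathcal C_s$ at time $t$, and $\mu_t^*\ge b$. ∎

### Proof of Lemma 7.3

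At a forced step $t$, observed transitions give a path of at most $S$ pairs that ends in a pair with count below $m(t)$. While the learner follows this path, its steps remain forced. It therefore completes the path with probability at least $(p/A)^S$.

By Lemma A.2, the expected number of forced steps in $[2^j,2^{j+1})$, conditional on $\mathcal F_{2^j}$, is $O(m(2^{j+1}))$. There are no such steps on the $\mathcal F_{2^j}$-measurable event $\mu^*_{2^j}\ge m(2^{j+1})$.

By Lemma 7.2 and (2), the unconditional expectation is $O(m(2^j)^{-2})=O(j^{-2})$, which is summable. ∎

### Proof of Theorem 7.4

Put $\eta=\epsilon/H^2$ and $f=F_{D(M)}(1/\eta)$. By Lemma 3.2, it suffices to bound $\mathbb E\sum_t(q_t-\eta)_+$. By Lemmas 7.1 and 7.3, the steps that are not sound contribute at most a constant.

Let $\pi_t(a)$ be the probability of action $a$ at step $t$. At a sound step, line 5 returns some $d\le D(M)$. A suboptimal action with $\pi_t(a)>\eta/A$ has $F_d^{\leftarrow}(n_t(s_t,a))<1/\eta$, and hence $n_t(s_t,a)<f$. Thus at a sound step
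$$(q_t-\eta)_+\le\sum_a\pi_t(a)\,\mathbf 1\{n_t(s_t,a)<f\}.$$
The expected sum of the right side over all steps is the expected number of executions of pairs with count below $f$. This is at most $SA(f+1)$. ∎

### Proof of Lemma 7.5

The states can be ordered, beginning with $s_\circ$, so that every optimal action at a later state has a possible successor earlier in the order. Indeed, if the ordering could not be extended, each remaining state would have an optimal action that stays among the remaining states. This would contradict Definition 5.6.

Call step $t$ *marked* if $s_t=s_\circ$ or $u_t$ is suboptimal. By the ordering, from any history one of the next $S$ steps is marked with probability at least $p^S$. The expected number of steps up to and including the next marked step is therefore at most $L=Sp^{-S}$.

Let $X_i$ be the set of states at distance at least $i$ from $s_\circ$. Within the first $T$ steps, let $N_i$ be the expected number of visits to $X_i$, and let $Z_i$ be the expected number of suboptimal actions taken in $X_i$. Then $Z_0=R_M(T)$, and Lemma 3.2 gives
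$$Z_i\le\phi_M(N_i)/\Delta.\tag{5}$$

Fix $i\ge1$, so that $s_\circ\notin X_i$. Suppose $t>1$ and $s_t\in X_i$. Then either $u_{t-1}$ is optimal and $s_{t-1}\in X_i$, or $u_{t-1}$ is suboptimal and $s_{t-1}\in X_{i-1}$.

The visits to $X_i$ therefore split into runs of consecutive steps. Each run begins at time 1 or just after a suboptimal action in $X_{i-1}$, and it ends no later than the next marked step. Hence
$$N_i\le L(1+Z_{i-1}).\tag{6}$$

Combining (5) and (6) gives $1+Z_i\le L(1+1/\Delta)\,\phi_M(1+Z_{i-1})$. Since $\phi_M(cx)\le c\phi_M(x)$ for $c\ge1$, induction yields
$$1+Z_{d-1}=O\big(\phi_M^{\circ(d-1)}(1+R_M(T))\big).$$

Finally, $u$ is either a suboptimal pair at a state of $X_{d-1}$ or an optimal pair at a state of $X_d$. In both cases
$$\mathbb E\,n_{T+1}(u)\le L(1+Z_{d-1}).\tag{7}$$
This proves the lemma. ∎

### Proof of Lemma 7.6

Let $N_\circ$ be the expected number of visits to $s_\circ$ in the first $T$ steps. Cutting the trajectory at the marked steps gives $T\le L(1+N_\circ+R_M(T))$. By consistency, $N_\circ=\Omega(T)$. By (7) and $Z_{d-1}\le R_M(T)$, we also have $\mathbb E_M\,n_{T+1}(u)=o(T)$.

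Let $M'$ witness relevance, let $\Delta'$ denote its gaps, and put $h=V^*_{M'}-V^*_M\ge0$. For every pair $(s,a)\ne u$,
$$\Delta'(s,a)=\Delta(s,a)+h(s)-\gamma\,\mathbb E_M[h(s')\mid s,a].$$
At $u$ we use only $\Delta'(u)\ge0$ and $0\le h\le H$. Summing along a trajectory of $M$ gives
$$\mathbb E_M\sum_{t\le T}\Delta'(u_t)\ge(1-\gamma)h(s_\circ)N_\circ-H-H\,\mathbb E_M\,n_{T+1}(u)=\Omega(T).$$

Let $Y=(HT)^{-1}\sum_{t\le T}\Delta'(u_t)$, which lies in $[0,1]$. We have shown that $\mathbb E_MY=\Omega(1)$. Consistency on $M'$ gives $\mathbb E_{M'}Y=O(T^{\beta-1})$ for some $\beta<1$.

By the chain rule, the divergence between the laws of the first $T$ steps is $\mathbb E_M\,n_{T+1}(u)\cdot\mathrm{KL}(M(u)\|M'(u))$. Apply the data processing inequality to a coin with bias $Y$. This gives
$$\mathbb E_M\,n_{T+1}(u)\cdot\mathrm{KL}(M(u)\|M'(u))\ge\mathbb E_MY\,\ln\frac1{\mathbb E_{M'}Y}-\ln2=\Omega(\ln T).\qquad∎$$

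### Proofs of Theorems 7.7 and 7.8 and Corollary 7.9

*Theorem 7.7.* The first claim combines Lemmas 7.5 and 7.6. The second follows from $1+R_M(T)\le(1+1/\Delta)\phi_M(T)$. ∎

*Theorem 7.8, part 1.* Choose a slow $w$ that is eventually at most $\omega$, and set $F_d=w\ell_d$. For large $x$,
$$F_d(xF_d(x))\le w(x^2)\,\ell_d\big(x\ell_d(x)^2\big)=O(F_d(x)),$$
where we used the rate property of $\ell_d$ twice. So the $F_d$ are ordered rates. They satisfy (1) because $F_d^{\circ d}(x)\ge w(\ell_d^{\circ(d-1)}(x))\ln x$ for large $x$. Theorem 7.4 gives the bound, and Lemma 3.2 gives consistency.

*Part 2.* Note that $\phi_M(x)\le\Psi_M(1/x)+2$. If the limit superior were zero, we would have $\phi_M=o(\ell_d)$. For large $T$, monotonicity would then give
$$\phi_M^{\circ d}(T)\le\phi_M\big(\ell_d^{\circ(d-1)}(T)\big)=o(\ln T).$$
This contradicts Theorem 7.7.

*Part 3.* For sufficiency, use Theorem 7.4 with $F_1=\cdots=F_S=F$. Condition (1) holds because $F^{\circ d}\ge F^{\circ S}$ eventually. For necessity, such a learner is consistent, and on the ladder $M_S$ it has $\phi_{M_S}=O(F)$. Hence $\phi_{M_S}^{\circ S}=O(F^{\circ S})$, and Theorem 7.7 applies. ∎

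*Corollary 7.9.* If $\Psi_M(\epsilon)$ is finite for every $\epsilon>0$, then $\phi_M(x)=o(x)$. Since $d\ge2$, Theorem 7.7 then rules out $R_M(T)=O(\ln T)$. As $\Psi_M$ is nonincreasing, this proves part 1.

For part 2, the choice $\epsilon=x^{-1/(1+a)}$ gives $\phi_M(x)=O(x^{a/(1+a)})$. Substitute this into the first claim of Theorem 7.7. ∎

### Proof of Theorem 8.1

Let $k=k(\epsilon)$ and $\eta=\epsilon/H^2\le1$. If $\mu_t<k$, the learner plays uniformly. Otherwise it plays uniformly with probability $\eta$, and with the remaining probability it plays greedily for the empirical MDP on $\hat{\mathcal S}_t$. As in Lemma 7.3, the expected number of steps with $\mu_t<k$ is $O(k)$.

Fix an accuracy $\xi<p$, depending only on $M$, small enough that greedy actions of a $\xi$-accurate model are optimal. Let $K$ be the largest $n$ for which the first $n$ outcomes of some pair fail to be $\xi$-accurate, or 0 if there is none. Hoeffding's inequality gives $\Pr(K\ge n)=O(e^{-cn})$ for some $c>0$. A step with $\mu_t\ge k$ and $\mu_t>K$ has $q_t\le\eta$.

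Let $Y_n$ count the steps with $\mu_t\le n$. Every action always has probability at least $\eta/A$. So Lemma A.2 bounds the expected number of such steps remaining, from any history, by
$$y_n=S^2A(n+1)(p\eta/A)^{-S}.$$
Expanding the square and conditioning on the earlier of the two steps gives $\mathbb EY_n^2\le2y_n^2$.

By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$\mathbb E[\mathrm{TCE}_\epsilon]\le O(k)+H^2\sum_{n\ge k}\mathbb E\big[Y_n\mathbf 1\{K=n\}\big]=O\Big(k+\epsilon^{-S}\sum_{n\ge k}ne^{-cn/2}\Big).$$
The last term tends to zero because $k/\ln(1/\epsilon)\to\infty$. ∎

### Proof of Theorem 8.2

Suppose such a learner exists. Put $G(x)=(C8^c\ln^cx+1)/\rho$, and consider the first $T$ steps in $M_2$ for large $T$.

Use (3) with $\epsilon=1/T$, and use the assumed bound with $\delta=1/8$. With probability at least $7/8$ we have $\sum_{t\le T}q_t\le G(T)$. By Lemma A.1, with probability at least $3/4$ the action *on* is played at most $x=8G(T)$ times. State 2 is then visited at most $x$ times.

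Repeat this argument with $X=\{2\}$ and $\epsilon=1/x$. Let $\mathcal E$ be the event that *on* is played at most $x$ times and $(2,\textit{on})$ at most $8G(x)$ times. We obtain $\Pr_{M_2}(\mathcal E)\ge1/2$.

In $M_2'$, each execution of $(2,\textit{on})$ produces the same outcome as in $M_2$ with probability $1/2$. Since $G(x)=O((\ln\ln T)^c)$,
$$\Pr\nolimits_{M_2'}(\mathcal E)\ge2^{-8G(x)-1}=T^{-o(1)}.$$

On $\mathcal E$, at least $T/2$ of the actions are suboptimal for $M_2'$. Now use (3) and the assumed bound in $M_2'$, with $\epsilon=1/T$ and $\delta=T^{-1/(3c)}$. Except with probability $\delta$, we have $\sum_{t\le T}q_t\le\sqrt T$. Lemma A.1 gives
$$\Pr\nolimits_{M_2'}(\mathcal E)\le T^{-1/(3c)}+2T^{-1/2},$$
which is a contradiction for large $T$. ∎
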